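# Regularized Distance Metric Learning: The Exact Order of the Generalization Error in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how the generalization error of regularized distance metric learning depends on the sample size $n$, the dimension $d$, the weight $C$ of the loss, the trace bound $\eta$ and the confidence level. We prove an upper bound for every nonnegative convex Lipschitz loss. It replaces the term $C/n$ of stability analysis by the minimum of $C/n$, $(Cd/n^2)^{1/3}$ and $\sqrt{\eta\ell/n}$, where $\ell$ is an explicit logarithm. In addition, we prove a lower bound for the hinge loss that matches it up to a constant factor whenever the rate is below a constant. Consequently, (i) the cube root dependence on the dimension is exact, and (ii) the logarithm cannot be removed.

## 1 Introduction

Supervised distance metric learning fits a positive semidefinite matrix to pairs of labeled examples. Jin, Wang and Zhou [9] studied the formulation with a Frobenius norm regularizer and a trace constraint. For a fixed loss and confidence level, their main theorem bounds the difference between the true and the empirical loss by $O((1+C+s(d))/\sqrt n)$, where $s(d)$ is of order $\min(\sqrt{Cd},\eta)$.

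Later improvements fall into two groups. The first uses Rademacher complexity [4, 19] and gives $O(B/\sqrt n)$, where $B=1+\min(\eta,\sqrt C)$ controls the Frobenius norm of the solution. Related bounds for triplets, which depend on the spectrum of the data, appear in [8]. The second group uses strong convexity [12, 13]. In particular, the stability analysis of [12] gives $O(C\ln n/n)$ plus a sampling term of order at most $B/\sqrt n$. For pointwise losses, the factor $\ln n$ was recently removed [15], and the resulting bound is optimal over all uniformly stable algorithms [5]. If the trace constraint is inactive, the distribution-free bounds of both groups need $C=o(n)$ in order to vanish.

In this paper, we show that positive semidefiniteness leads to a smaller error. With probability $1-\delta$, it is at most of order

$$
\sqrt{\frac{B\ln(2/\delta)}{n}}+\min\left\{\frac Cn,\ \Big(\frac{Cd}{n^2}\Big)^{1/3},\ \sqrt{\frac{\eta\ell}{n}}\right\},
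$$

provided this quantity is below a constant. Here $1\le\ell\le\ln(e+\min(d,\eta))$ is defined in (4). We also show that the learned metric attains this order for the hinge loss. For example, when $C=n$, $d\le n$ and there is no trace constraint, the worst-case rate is $n^{-1/4}+(d/n)^{1/3}$, whereas the bounds above do not tend to zero.

Our analysis follows the idea of localization [1], which was applied to strongly convex objectives in [17]. The first term and the entry $C/n$ come from these known techniques. Our contribution is (a) the other two entries, obtained by localizing the *square root* of the metric, and (b) a lower bound that matches in all five parameters at once.

## 2 Regularized Distance Metric Learning

Let $\mathcal D=\{z_i=(x_i,y_i)\}_{i=1}^n$, $n\ge2$, be i.i.d. labeled examples with $x_i\in\mathbb R^d$ and $|x_i|_2\le1$. Write $|v|_A^2=v^\top Av$. The learned metric $A_{\mathcal D}$ solves the problem of [9],

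$$
\min_{A\in\mathcal K}\ \frac12|A|_F^2+\frac{2C}{n(n-1)}\sum_{i<j}V(A,z_i,z_j), \tag{1}
$$

where

- $\mathcal K=\{A\succeq0:\operatorname{tr}A\le\eta\}$, with $\eta\in(0,\infty]$, and $C>0$.
- $V(A,z_i,z_j)=g\big(y_{i,j}[1-|x_i-x_j|_A^2]\big)$. The sign $y_{i,j}$ of the pair is $1$ for equal labels and $-1$ for different labels.
- $g:\mathbb R\to[0,\infty)$ is convex and $L$-Lipschitz. We put $g_0=\max(g(1),g(-1))$.

Data in a ball of radius $R$ reduce to this case by rescaling, which replaces $C$ by $CR^4$ and $\eta$ by $\eta R^2$. The notation $\lesssim$ hides a factor that depends on $g$ only.

## 3 Generalization Error

Let $I_{\mathcal D}(A)$ be the average of $V(A,z_i,z_j)$ over $i<j$, and let $I(A)=\mathbb EV(A,z_1,z_2)$. We study the estimation error

$$
D_{\mathcal D}=I(A_{\mathcal D})-I_{\mathcal D}(A_{\mathcal D}).
$$

Put $F(A)=I(A)+|A|_F^2/(2C)$ and $F_{\mathcal D}(A)=I_{\mathcal D}(A)+|A|_F^2/(2C)$. Then $A_{\mathcal D}$ minimizes $F_{\mathcal D}$ on $\mathcal K$. Let $A_*$ minimize $F$ on $\mathcal K$. For $0<\epsilon\le1$, define

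$$
\mathcal K_\epsilon=\{A\in\mathcal K:F(A)\le F(A_*)+\epsilon\},\qquad Z_\epsilon=\sup_{A\in\mathcal K_\epsilon}|I(A)-I_{\mathcal D}(A)|.
$$

Since $F(A_*)\le F(0)\le g_0$, every $A\in\mathcal K_\epsilon$ satisfies

$$
I(A)\le g_0+1,\qquad |A|_F\le\min\big(\eta,\sqrt{2C(g_0+1)}\big)\lesssim B:=1+\min(\eta,\sqrt C). \tag{2}
$$

Let $m=\lfloor n/2\rfloor\ge n/3$. The pairs $w_i=(z_{2i-1},z_{2i})$, $i\le m$, are independent. With independent uniform signs $\sigma_i$, define the local complexity

$$
\mathcal R(\epsilon)=\mathbb E\sup_{A\in\mathcal K_\epsilon}\Big|\frac1m\sum_{i=1}^m\sigma_i\big(V(A,w_i)-V(A_*,w_i)\big)\Big|.
$$

Throughout, $\delta\in(0,1)$ and $t=\ln(2/\delta)$. By continuity, all suprema may be taken over countable sets. Section 3.1 reduces the estimation error to $\mathcal R(\epsilon)$, and Section 3.2 estimates $\mathcal R(\epsilon)$.

### 3.1 Generalization Error Bound for Given Local Complexity

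The arguments of this subsection are standard. They rest on the following inequality.

**Theorem 1** (Bousquet [3]; see [2, Theorem 12.5]). *Let $w_1,\dots,w_m$ be i.i.d., and let $Y=\sup_f\sum_if(w_i)$ over a countable family with $\mathbb Ef=0$, $|f|\le1$ and $\mathbb Ef^2\le\varsigma^2$. Put $\nu=2\mathbb EY+m\varsigma^2$. Then for all $\lambda\ge0$,*

$$
\ln\mathbb Ee^{\lambda(Y-\mathbb EY)}\le\nu(e^\lambda-\lambda-1).
$$

We transfer it to dependent pairs by Hoeffding's averaging argument [7], which was used for metric learning in [4].

**Lemma 1.** *For each $\epsilon\in(0,1]$, with probability at least $1-\delta$,*

$$
Z_\epsilon\lesssim\mathcal R(\epsilon)+\sqrt{Bt/n}+Bt/n.
$$

*Proof.* By (2), on $\mathcal K_\epsilon$ we have $0\le V\le g_0+4L|A|_F\le U$ for some $0<U\lesssim B$. The variance of $V(A,w_1)$ is therefore at most $U(g_0+1)$. Apply Theorem 1 to the functions $\pm(V(A,\cdot)-I(A))/U$, with $\varsigma^2=(g_0+1)/U$.

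The empirical loss $I_{\mathcal D}(A)$ is the average of $\frac1m\sum_iV(A,w_i)$ over all permutations of the sample. Thus $mZ_\epsilon/U$ is at most an average of variables distributed as $Y$. Jensen's inequality gives $\mathbb Ee^{\lambda mZ_\epsilon/U}\le\mathbb Ee^{\lambda Y}$. By the Chernoff bound in Bernstein's form, with probability at least $1-e^{-t}$,

$$
mZ_\epsilon/U\le\mathbb EY+\sqrt{2\nu t}+t/3\le2\mathbb EY+\varsigma\sqrt{2mt}+4t/3.
$$

Separating the deviation at $A_*$ and symmetrizing the rest gives $U\mathbb EY/m\le U\varsigma/\sqrt m+2\mathcal R(\epsilon)$. The claim follows because $t\ge\ln2$. □

**Lemma 2.** *If $Z_\epsilon<\epsilon/2$, then $A_{\mathcal D}\in\mathcal K_\epsilon$, and hence $|D_{\mathcal D}|<\epsilon/2$.*

*Proof.* Otherwise the segment from $A_*$ to $A_{\mathcal D}$ contains a matrix $A$ with $F(A)=F(A_*)+\epsilon$. Convexity gives $F_{\mathcal D}(A)\le F_{\mathcal D}(A_*)$. Subtracting yields $\epsilon\le2Z_\epsilon$, a contradiction. □

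### 3.2 Generalization Error for Regularized Distance Metric Learning

First, we show that the square roots of the metrics in $\mathcal K_\epsilon$ are close to $A_*^{1/2}$. The argument is that of Powers and Størmer [16]. Put

$$
r=\sqrt{2C\epsilon},\qquad\rho=\min(\sqrt d\,r,\ 2\eta).
$$

**Proposition 1.** *For $A\in\mathcal K_\epsilon$ and $M=A^{1/2}-A_*^{1/2}$,*

$$
|A-A_*|_F\le r,\qquad|M|_F^2\le\rho,\qquad|M^2|_F\le\min(r,2\eta).
$$

*Proof.* Strong convexity gives $F(A)-F(A_*)\ge|A-A_*|_F^2/(2C)$, which proves the first claim. Let $P=A^{1/2}+A_*^{1/2}$. Then $P\succeq\pm M$ and $A-A_*=(MP+PM)/2$. For an orthonormal eigenbasis $q_j$ of $M$ with eigenvalues $\lambda_j$,

$$
|q_j^\top(A-A_*)q_j|=|\lambda_j|\,q_j^\top Pq_j\ge\lambda_j^2.
$$

Hence $\sum_j\lambda_j^4\le r^2$ and $\sum_j\lambda_j^2\le\operatorname{tr}A+\operatorname{tr}A_*\le2\eta$. It remains to use $|M^2|_F\le|M|_F^2\le\sqrt d\,|M^2|_F$. □

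Next, for each sign of a pair, the loss either is Lipschitz in the unsquared distance or controls the squared distance. Let $f_y(s)=g(y(1-s))$ for $y=\pm1$.

**Proposition 2.** *For each $y$, at least one of the following holds.*

*(a) The function $x\mapsto f_y(x^2)$ is $2\sqrt{Lg_0}$-Lipschitz on $\mathbb R$.*

*(b) There is a constant $a$, depending only on $g$, such that $s\le a(1+f_y(s))$ for all $s\ge0$.*

*Proof.* Suppose $f_y$ is nonincreasing on $[0,\infty)$. Convexity gives $s|f_y'(s)|\le f_y(0)-f_y(s)\le g_0$ for almost every $s>0$. Together with $|f_y'|\le L$, this gives $|f_y'(s)|\le\sqrt{Lg_0/s}$, and (a) follows. Otherwise $f_y$ lies above a line of positive slope, which gives (b). □

We will use the contraction principle [11, Theorem 4.12]. If the functions $\phi_i$ are $L'$-Lipschitz with $\phi_i(0)=0$, the set $\Theta\subset\mathbb R^m$ is bounded, and $k\in\{1,2\}$, then

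$$
\mathbb E\sup_{\theta\in\Theta}\Big|\sum_i\sigma_i\phi_i(\theta_i)\Big|^k\le(2L')^k\,\mathbb E\sup_{\theta\in\Theta}\Big|\sum_i\sigma_i\theta_i\Big|^k. \tag{3}
$$

The following two lemmas handle alternatives (a) and (b), respectively.

**Lemma 3.** *For any matrix $W$ and any fixed vectors $u_i$ with $|u_i|_2\le2$,*

$$
\mathbb E\sup_{|M|_F^2\le\rho}\Big|\frac1m\sum_i\sigma_i\big(|(W+M)u_i|_2-|Wu_i|_2\big)\Big|\le76\sqrt{\rho/m}.
$$

**Lemma 4.** *Let $u_1,\dots,u_m$ be i.i.d. and independent of the signs, with $|u_i|_2\le2$ and $\mathbb E|u_i|_A^2\le b$ for all $A\in\mathcal K_\epsilon$. Put $S=\frac1m\sum_i\sigma_iu_iu_i^\top$. For all $\mu\in(0,1]$ and $s\ge0$,*

$$
\mathbb E\sup_{A\in\mathcal K_\epsilon}|\langle A-A_*,S\rangle|\le4\sqrt{\frac{b\rho}m}+8b\mu+\frac8{m\mu}\Big(s\rho+\min(r,2\eta)\sqrt{2e^{-s}\min(d,m\mu^2)}\Big).
$$

Their proofs are in Appendices A and B. To state the resulting bound, define

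$$
T=\min\Big\{\frac{C^2}n,\Big(\frac{C^2d^2}n\Big)^{1/3}\Big\},\qquad\ell=\ln\Big(e+\min\Big\{d,\eta,\frac T\eta\Big\}\Big),\qquad G=\min(T,\eta\ell), \tag{4}
$$

and

$$
H=Bt+G,\qquad\Psi=\sqrt{H/n}.
$$

Up to a factor $\sqrt2$, $\Psi$ is the rate displayed in the introduction. We also record that the function $\psi(x)=x^{3/2}/\min(d,x)=\max(x^{1/2},x^{3/2}/d)$ satisfies

$$
\psi(T)=\frac C{\sqrt n},\qquad\Big(\frac{x'}x\Big)^{1/2}\le\frac{\psi(x')}{\psi(x)}\le\Big(\frac{x'}x\Big)^{3/2}\quad(0<x\le x'). \tag{5}
$$

**Theorem 2.** *For every nonnegative convex Lipschitz loss $g$, there is a constant $K\ge1$, depending only on $g$, with the following property. If $K\Psi\le1$, then for every distribution, with probability at least $1-\delta$,*

$$
|I(A_{\mathcal D})-I_{\mathcal D}(A_{\mathcal D})|\le K\Psi\le K\left(\sqrt{\frac{B\ln(2/\delta)}n}+\min\Big\{\frac Cn,\Big(\frac{Cd}{n^2}\Big)^{1/3},\sqrt{\frac{\eta\ell}n}\Big\}\right).
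$$

*On the same event, $F(A_{\mathcal D})\le F(A_*)+K\Psi$.*

*Proof.* Set $\epsilon=K\Psi$. The factors hidden by $\lesssim$ will not depend on $K$. It suffices to prove

$$
\mathcal R(\epsilon)\lesssim\sqrt K\,\Psi. \tag{6}
$$

Indeed, $\sqrt{Bt/n}\le\Psi\le1$, so Lemma 1 then gives $Z_\epsilon\lesssim\sqrt K\Psi$ with probability at least $1-\delta$. For $K$ large enough this implies $Z_\epsilon<\epsilon/2$, and Lemma 2 applies.

Let $v_i=x_{2i-1}-x_{2i}$. We consider the three possible values of $G$.

*Case 1: $G=C^2/n$.* Here $C/n\le\Psi$. By (3) and Proposition 1,

$$
\mathcal R(\epsilon)\le2Lr\,\mathbb E\Big|\frac1m\sum_i\sigma_iv_iv_i^\top\Big|_F\le\frac{8Lr}{\sqrt m}\lesssim\sqrt{\frac{CK\Psi}n}\le\sqrt K\Psi.
$$

For the other two cases, let $u_i^y=v_i$ if the pair $w_i$ has sign $y$, and $u_i^y=0$ otherwise. Then

$$
V(A,w_i)-V(A_*,w_i)=\sum_{y=\pm1}\big[f_y(|u_i^y|_A^2)-f_y(|u_i^y|_{A_*}^2)\big].
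$$

We treat each $y$ separately. Under alternative (a) of Proposition 2, we apply (3) to the differences $|u_i^y|_A-|u_i^y|_{A_*}$, and then Lemma 3 with $W=A_*^{1/2}$. Under alternative (b), inequality (2) gives $\mathbb E|u_i^y|_A^2\le a(g_0+2)$ on $\mathcal K_\epsilon$. We then apply (3) to the differences of squared distances, and Lemma 4 with $\mu=\Psi$. Since $H/3\le m\Psi^2\le H$, we obtain for every $s\ge0$

$$
\frac{\mathcal R(\epsilon)}\Psi\lesssim1+\sqrt{\frac\rho H}+\frac{s\rho}H+\frac{\min(r,2\eta)}H\sqrt{e^{-s}\min(d,H)}. \tag{7}
$$

Note also that $r^2=2K\psi(T)\sqrt H$, by (5).

*Case 2: $G=(C^2d^2/n)^{1/3}$.* Here $d\psi(T)=G^{3/2}\le H^{3/2}$, so $\rho\le\sqrt d\,r\le\sqrt{2K}\,H$. Taking $s=0$ in (7) gives (6).

*Case 3: $G=\eta\ell$.* Here $T\ge\eta$ and $h:=H/\eta\ge\ell\ge1$. Take $s=3h$. Then $\rho\le2H$ and $s\rho\le6H$. For the last term of (7), we use $\min(d,H)\le h\min(d,\eta)$ and

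$$
\frac{r^2\min(d,\eta)}{\eta^2}=2K\sqrt h\,\frac{\psi(T)}{\psi(\eta)}\le2K\sqrt h\,(T/\eta)^{3/2}.
$$

At least one of $T/\eta$ and $\min(d,\eta)$ is at most $e^\ell$. Therefore

$$
\begin{aligned}
\min(r,2\eta)^2\min(d,H)&\le\eta^2h\min\big\{2K\sqrt h\,(T/\eta)^{3/2},\ 4\min(d,\eta)\big\}\\
&\le4K\eta^2h^{3/2}e^{3\ell/2}\le4KH^2e^{s}.
\end{aligned}
$$

The last term of (7) is thus at most $2\sqrt K$, which proves (6). □

**Remark.** Up to constants, Theorem 2 contains the distribution-free bounds described in the introduction whenever those are below a constant. Indeed, $\Psi\le C/n+\sqrt{Bt/n}$ always, and $G\le B^2$ when $B^2\le n$. The gain can be polynomial. At fixed confidence, the choice $C=n$, $d=\sqrt n$, $\eta=\infty$ gives $O(n^{-1/6})$. The choice $\eta=\sqrt n$ gives $O(n^{-1/4}\sqrt{\ln n})$ for all $d$ and all $C\ge n$. In both examples, $C/n$ and $B/\sqrt n$ are at least one.

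## 4 Lower Bound

In this section, we take the hinge loss $g(z)=\max(0,1-z)$. A pair at squared distance $s$ then costs $s$ if its labels agree, and $(2-s)_+$ otherwise.

We do not need to solve (1) explicitly. For any $A\in\mathcal K$, even one chosen after seeing the sample,

$$
D_{\mathcal D}=F(A_{\mathcal D})-F_{\mathcal D}(A_{\mathcal D})\ge F(A_*)-F_{\mathcal D}(A). \tag{8}
$$

We construct a distribution under which $N$ coordinates separate the classes equally well. We then place $A$ on the coordinates whose within-class spread is underestimated by the sample. This leads to the following lemma, proved in Appendix C.

**Lemma 5.** *Let $8\le\tau\le\eta$, $\kappa\ge3$ and $\kappa\tau\le n/50$. In each case below, there is a two-class distribution on the unit ball of $\mathbb R^d$ for which $D_{\mathcal D}\ge\frac16\sqrt{\kappa\tau/n}$ with the stated probability.*

*(a) If $\tau^2\le C/4$, the probability is at least $e^{-9\kappa}/4$.*

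*(b) If $e^{20\kappa}\le\min(d,\tau,T/\tau)$, the probability is at least $1/8$.*

Part (a) accounts for the first term of Theorem 2, and part (b) accounts for the minimum. Choosing $\tau$ and $\kappa$, as we do in Appendix D, gives the matching bound.

**Theorem 3.** *There are absolute constants $c,\delta_0>0$ such that the following holds for the hinge loss. For all $n\ge2$, $d\ge1$, $C>0$, $\eta\in(0,\infty]$ and $0<\delta\le\delta_0$, some two-class distribution on the unit ball of $\mathbb R^d$ satisfies*

$$
\Pr\big(I(A_{\mathcal D})-I_{\mathcal D}(A_{\mathcal D})\ge c\min(1,\Psi)\big)>\delta.
$$

For instance, when $d=\eta=\sqrt n$ and $C=n^2$, the worst-case error at fixed $\delta\le\delta_0$ has order exactly $n^{-1/4}\sqrt{\ln n}$. The two theorems also determine when the method generalizes.

**Corollary 1.** *Let $d$, $C$ and $\eta$ depend on $n$. For the hinge loss, $D_{\mathcal D}\to0$ in probability, uniformly over distributions, if and only if*

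$$
\min\{C,\sqrt{Cd},\eta\ell\}=o(n).
$$

*Proof.* We have $G/n=\min\{(C/n)^2,(\sqrt{Cd}/n)^{4/3},\eta\ell/n\}$ and $B\le2+\min\{C,\sqrt{Cd},\eta\ell\}$. So for each fixed $\delta$, the condition is equivalent to $\Psi\to0$. Now apply Theorems 2 and 3. □

In comparison, the bound of [9] vanishes only when $C=o(\sqrt n)$ and $\min(\sqrt{Cd},\eta)=o(\sqrt n)$.

## 5 Conclusion

We have determined the worst-case generalization error of regularized distance metric learning, up to a constant factor, throughout the range where it is below a constant. Between the stability rate $C/n$ and the low-dimensional rate $\sqrt{B/n}$ lies a regime in which the error grows as $d^{1/3}$, until the trace constraint caps it at $\sqrt{\eta\ell/n}$. The upper bound covers all nonnegative convex Lipschitz losses. The lower bound is proved for the hinge loss only, and we have not optimized the constants. Whether smooth losses admit a smaller rate is left open.

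## Appendix A: Proof of Lemma 3

*Proof.* Let $\gamma$ be a standard Gaussian vector. We use the classical identity $|v|_2=\sqrt{\pi/2}\,\mathbb E_\gamma|\gamma^\top v|$. For $h\in\mathbb R^d$, define

$$
\Phi(h)=\Big|\sum_i\sigma_i\big(|\gamma^\top Wu_i+h^\top u_i|-|\gamma^\top Wu_i|\big)\Big|,\qquad Y=\sup_h\frac{\Phi(h)}{\rho+|h|_2^2}.
$$

For fixed $\gamma$, inequality (3) with $k=2$ gives

$$
\Big(\mathbb E_\sigma\sup_{|h|_2\le s}\Phi(h)^2\Big)^{1/2}\le2s\Big(\mathbb E_\sigma\Big|\sum_i\sigma_iu_i\Big|_2^2\Big)^{1/2}\le4s\sqrt m.
$$

Split $\mathbb R^d$ into the ball $|h|_2\le\sqrt\rho$ and the shells $2^{j-1}\sqrt\rho<|h|_2\le2^j\sqrt\rho$, $j\ge1$. By Minkowski's inequality,

$$
(\mathbb E_\sigma Y^2)^{1/2}\le4\sqrt{m/\rho}\,\Big(1+\sum_{j\ge1}\frac{2^j}{4^{j-1}}\Big)=20\sqrt{m/\rho}.
$$

If $|M|_F^2\le\rho$, then $\mathbb E_\gamma|M^\top\gamma|_2^4\le3\rho^2$. For fixed signs, the Gaussian identity and the Cauchy–Schwarz inequality now give

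$$
\Big|\sum_i\sigma_i\big(|(W+M)u_i|_2-|Wu_i|_2\big)\Big|\le\sqrt{\tfrac\pi2}\,\mathbb E_\gamma\big[Y(\rho+|M^\top\gamma|_2^2)\big]\le3\rho\sqrt{\tfrac\pi2}\,(\mathbb E_\gamma Y^2)^{1/2}.
$$

The right side does not depend on $M$. By Jensen's inequality, its expectation over the signs is at most $60\sqrt{\pi/2}\sqrt{m\rho}\le76\sqrt{m\rho}$. □

## Appendix B: Proof of Lemma 4

*Proof.* Let $u=u_1$, $\Sigma=\mathbb Euu^\top$, $W=A_*^{1/2}$, $M=A^{1/2}-W$ and $Q=M^2$. Then

$$
\langle A-A_*,S\rangle=2\operatorname{tr}(MSW)+\langle Q,S\rangle.
$$

We have $|\operatorname{tr}(MSW)|\le\sqrt\rho\,|SW|_F$ and $\mathbb E|SW|_F^2=\frac1m\mathbb E\big[|u|_2^2|Wu|_2^2\big]\le4b/m$. So the first term contributes at most $4\sqrt{b\rho/m}$.

For the second term, note that $Q\succeq0$ and

$$
\langle Q,\Sigma\rangle=\mathbb E|Mu|_2^2\le2\mathbb E|u|_A^2+2\mathbb E|u|_{A_*}^2\le4b.
$$

Put $X=\frac{m\mu}4(S-\mu\Sigma)$, and let $(\cdot)_+$ denote the positive part of a symmetric matrix. Since $X\preceq s\,\mathrm{Id}+(X-s\,\mathrm{Id})_+$, Proposition 1 gives

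$$
\langle Q,S\rangle\le4b\mu+\frac4{m\mu}\Big(s\rho+\min(r,2\eta)\,|(X-s\,\mathrm{Id})_+|_F\Big).
$$

The right side is nonnegative and does not depend on $A$. As $S$ and $-S$ have the same law, $\mathbb E\sup_A|\langle Q,S\rangle|$ is at most twice its expectation. It therefore suffices to show

$$
\mathbb E|(X-s\,\mathrm{Id})_+|_F^2\le2e^{-s}\min(d,m\mu^2). \tag{9}
$$

For independent bounded random symmetric matrices, [18, Lemma 3.4] states that

$$
\mathbb E\operatorname{tr}\exp\Big(\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\ln\mathbb Ee^{X_i}\Big).
$$

Take the deterministic matrix $X_0=-m\mu^2\Sigma/4$, and $X_i=\mu\sigma_iu_iu_i^\top/4$ for $1\le i\le m$. Their sum is $X$. For $i\ge1$, the operator norm of $X_i$ is at most one. Since $\ln x\le x-1$, and $\cosh x\le1+x^2$ on $[-1,1]$,

$$
\ln\mathbb Ee^{X_i}\preceq\mathbb E\cosh X_i-\mathrm{Id}\preceq\mathbb EX_i^2\preceq\mu^2\Sigma/4.
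$$

Monotonicity of the trace exponential gives $\mathbb E\operatorname{tr}e^X\le d$.

Following [14], we also use the nonnegative function $\varphi(x)=e^x-x-1$. It satisfies

$$
\mathbb E\operatorname{tr}\varphi(X)\le-\mathbb E\operatorname{tr}X=m\mu^2\operatorname{tr}\Sigma/4\le m\mu^2.
$$

For $x\ge s\ge0$ we have $e^s(1+x-s)\ge1+x$, and hence

$$
(x-s)^2\le2\varphi(x-s)\le2e^{-s}\varphi(x)\le2e^{-s}e^x.
$$

Thus $(x-s)_+^2\le2e^{-s}\min(e^x,\varphi(x))$ for all real $x$. Summing over the eigenvalues of $X$ and taking expectations proves (9). □

## Appendix C: Proof of Lemma 5

We use two facts about a binomial variable $X$ with $k$ trials and success probability $p$. First, if $p>1/k$, then $\Pr(X\ge kp)>1/4$ [6]. Second, if $p,\theta\in(0,1/2]$ and $\theta^2pk\ge3$, the reverse Chernoff bound of [10] states that

$$
\Pr\big(X\le(1-\theta)pk\big)\ge e^{-9\theta^2pk}. \tag{10}
$$

*Proof.* Fix an integer $1\le N\le\min(d,\tau/2)$. Put $p=1/(8\tau)$ and $\beta=\sqrt{2/\tau}\le1/2$. Let $e_j$ be the standard basis vectors, and draw an example as follows.

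- With probability $3/4$, the label is $1$. Given this label, $x$ equals each of $\pm e_1,\dots,\pm e_N$ with probability $p/2$, and is $0$ otherwise.
- With probability $1/4$, the label is $2$. Given this label, the first $N$ coordinates of $x$ are independent and uniform on $\{\pm\beta\}$, and the others are $0$.

All points lie in the unit ball, because $N\beta^2\le1$.

*The true loss.* For $A\succeq0$, let $\xi=\tau^{-1}\sum_{j\le N}A_{jj}$. Pairs with equal labels contribute

$$
\Big(\frac9{16}\cdot2p+\frac1{16}\cdot2\beta^2\Big)\tau\xi=\frac{25}{64}\xi
$$

to $I(A)$. A pair consists of the origin and a point of class 2 with probability $\frac38(1-Np)\ge\frac{45}{128}$. By Jensen's inequality, its conditional expected loss is at least $2(1-\xi)_+$. Therefore

$$
I(A)\ge\frac{25}{64}\xi+\frac{45}{64}(1-\xi)_+\ge\frac{25}{64}. \tag{11}
$$

*The empirical loss.* Let $n_1,n_2$ be the class sizes. With probability at least $1/4$ we have $n_1\ge3n/4$. We condition on any labels with this property. Put $\theta=\sqrt{8\kappa\tau/n_1}$. Then

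$$
\theta^2pn_1=\kappa,\qquad\theta\le\tfrac12,\qquad\theta\ge2\theta^2\ge384/n.
$$

Let $k_j$ count the examples of class 1 equal to $\pm e_j$, and let

$$
J=\{j\le N:k_j\le(1-\theta)pn_1\}.
$$

By (10), each $j\le N$ belongs to $J$ with probability at least $e^{-9\kappa}$.

If $J$ is nonempty, let $A_J=\frac\tau{|J|}\sum_{j\in J}e_je_j^\top\in\mathcal K$. Two points of different classes differ by at least $\beta$ in each of the first $N$ coordinates. Their squared distance under $A_J$ is thus at least $\tau\beta^2=2$, and their loss is zero.

Within each class, we apply $\sum_{i<i'\le k}(a_i-a_{i'})^2\le k\sum_{i\le k}a_i^2$ to each coordinate. With $q=n_2/n\le1/4$, this gives

$$
I_{\mathcal D}(A_J)\le\frac{2\tau\big[(1-\theta)pn_1^2+\beta^2n_2^2\big]}{n(n-1)}=\frac n{n-1}\Big[\frac{(1-\theta)(1-q)^2}4+4q^2\Big].
$$

The last bracket is convex in $q$. Comparing the endpoints shows that its maximum on $[0,1/4]$ is $(25-9\theta)/64$. Since $25/(n-1)\le\theta$,

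$$
I_{\mathcal D}(A_J)\le\frac{25}{64}-\frac\theta8\le\frac{25}{64}-\frac13\sqrt{\frac{\kappa\tau}n}. \tag{12}
$$

*Part (a).* Take $N=1$. By (11),

$$
F(A)\ge\frac{25}{64}\xi+\frac{45}{64}(1-\xi)_++\frac{\tau^2}{2C}\xi^2.
$$

As $\tau^2/C\le1/4<5/16$, the right side is minimized over $\xi\ge0$ at $\xi=1$. So $F(A_*)\ge\frac{25}{64}+\frac{\tau^2}{2C}$. With conditional probability at least $e^{-9\kappa}$ we have $J=\{1\}$, and then $|A_J|_F^2=\tau^2$. The claim follows from (8) and (12).

*Part (b).* Take $N=\min(d,\lfloor\tau/2\rfloor)\ge\min(d,\tau)/3$. Then $\mathbb E|J|\ge Ne^{-9\kappa}\ge8$.

For $j'\ne j$, the law of $k_{j'}$ given $k_j$ is binomial with $n_1-k_j$ trials and success probability $p/(1-p)$. Hence $\Pr(j'\in J\mid k_j)$ is nondecreasing in $k_j$, while the indicator of $j\in J$ is nonincreasing in $k_j$. The two indicators therefore have nonpositive covariance, and $\operatorname{Var}|J|\le\mathbb E|J|$.

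By Chebyshev's inequality, $|J|\ge Ne^{-9\kappa}/2$ with conditional probability at least $1/2$. On this event, (5) and $\tau/T\le e^{-20\kappa}$ give

$$
\frac{|A_J|_F^2}{2C}=\frac{\tau^2}{2C|J|}\le3e^{9\kappa}\frac{\psi(\tau)}{\psi(T)}\sqrt{\frac\tau n}\le3e^{-\kappa}\sqrt{\frac\tau n}\le\frac16\sqrt{\frac{\kappa\tau}n}.
$$

Combining this with (8), (11) and (12) proves the claim. □

## Appendix D: Proof of Theorem 3

*Proof.* Take $\delta_0=2e^{-30}$. Then $t\ge30$, $\delta<1/8$ and $\delta<e^{-9t/10}/4$.

If $n<1200$, let $x=0$ always, and let label 2 have probability $1/n$. With probability at least $1/4$ this label is absent from the sample. In that case $D_{\mathcal D}=\frac4n(1-\frac1n)\ge1/600$. We may therefore assume $n\ge1200$.

Call a quantity $X$ *attained* if some two-class distribution gives $D_{\mathcal D}\gtrsim\sqrt{\min(X,n)/n}$ with probability greater than $\delta$. Put $B_0=\min(\eta,\sqrt C)$, so that $H=t+B_0t+G$. It suffices to show that each summand is attained, since we can then use the distribution for the largest one.

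*The summand $t$.* Let $x=0$ always, and let label 2 have probability $1/4$. If $q$ is its frequency in the sample, then

$$
D_{\mathcal D}=\frac34-\frac n{n-1}\,4q(1-q).
$$

Put $\kappa=\min(t/10,n/16)\ge3$ and $\theta=2\sqrt{\kappa/n}\in[24/n,1/2]$. By (10), $q\le(1-\theta)/4$ with probability at least $e^{-9\kappa}>\delta$. On this event $D_{\mathcal D}\ge\theta/2-1/(n-1)\ge\theta/4$. Hence $t$ is attained, and so is any absolute constant.

*The summand $B_0t$.* If $B_0<16$, the previous step applies. Otherwise use Lemma 5(a) with

$$
\tau=\min(B_0/2,\ n/150),\qquad\kappa=\min\big(t/10,\ n/(50\tau)\big).
$$

Its hypotheses hold, and $\kappa\tau\ge\min(B_0t/20,n/50)$.

*The summand $G$.* Let $\Lambda=e^{60}$. If $n<150\Lambda$, $\eta<\Lambda$ or $T<\Lambda^2$, then $\min(G,n)$ is bounded by an absolute constant, and the first step applies.

If $d<\Lambda$, then

$$
G\le\eta\ln(e+\Lambda),\qquad\min(G,n)\le T^{3/4}n^{1/4}\le\sqrt{C\Lambda}.
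$$

So $\min(G,n)\lesssim B_0$, and the second step applies.

In the remaining case, put

$$
\tau=\min\Big(\eta,\frac T\Lambda,\frac n{150}\Big),\qquad\kappa=\min\Big\{\frac1{20}\ln\min\Big(d,\tau,\frac T\tau\Big),\ \frac n{50\tau}\Big\}.
$$

Each of $d$, $\tau$ and $T/\tau$ is at least $\Lambda$, so $\kappa\ge3$ and Lemma 5(b) applies. There are three possibilities.

- If $\tau=n/150$ or $\kappa=n/(50\tau)$, then $\kappa\tau=n/50$.
- If $\tau=T/\Lambda$, then $\kappa\tau\ge3G/\Lambda$.
- Otherwise $\tau=\eta$ and $\kappa=\frac1{20}\ln\min(d,\eta,T/\eta)\ge\ell/21$, so $\kappa\tau\ge G/21$.

In each case $\kappa\tau\gtrsim\min(G,n)$, so $G$ is attained. □
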